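# An Elementary Analysis of Matrix-Free Two-to-Infinity Norm Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the oracle complexity bounds of Tsyganov, Frolov, Samsonov and Rakhuba for computing the two-to-infinity norm from matrix-vector products. Their dimension-free bound for TwINEst++ rests on two external theorems, one on projection-cost-preserving sketches and one on the Euclidean error of Hutchinson's diagonal estimator. We need neither. We count the Gram–Schmidt steps that capture a definite amount of trace, and then apply Hoeffding's inequality. This proves the full theorem for the unchanged algorithm, with an explicit constant. The bound for TwINEst follows along the way.

## 1 Introduction

Many large matrices, such as Jacobians of neural networks, are available only through products with vectors. Tsyganov et al. (2025) showed how to use such products to compute

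$$
\|A\|_{2\to\infty}=\|A^\top\|_{1\to2}=\max_{i\in[d]}\|A_i\|_2,\qquad A\in\mathbb R^{d\times n}.
$$

Their algorithms estimate all squared row norms, select the largest estimate, and measure the selected row exactly. The cost depends on the gap $\Delta$ between the two largest distinct squared row norms. Their bound for the basic method, TwINEst, scales as $\Delta^{-2}$. For the improved method, TwINEst++, they prove that

$$
m>c\left(\frac{\sqrt{\log(2/\delta)}}{\Delta}\|A\|_F^2+\log(1/\delta)\right) \tag{1}
$$

samples give the exact norm with probability at least $1-\delta$, where $c$ is an unspecified absolute constant.

The TwINEst bound already has an elementary proof. The difficulty lies in (1), which is our main subject. We contribute the following.

- We prove (1) with $c=100$, for every matrix and every failure probability. The tools are Gram–Schmidt, Cauchy–Schwarz and the scalar Hoeffding inequality. The proof uses no eigenvalues, best low-rank approximations, subspace embeddings or concentration bounds for quadratic forms.
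- We obtain both complexity bounds from one selection lemma. The argument also gives an explicit tail bound for TwINEst++ that does not involve the gap.

Section 2 describes the earlier proofs and the ideas we borrow. Sections 3 and 4 state the results for TwINEst and TwINEst++. Appendix A proves the two lemmas, and Appendix B deduces the theorems.

**Notations.** We write $[d]=\{1,\dots,d\}$, $e_i$ for a standard basis vector, $A_i$ for row $i$ of $A$, and $\odot$ for the entrywise product. For a square matrix $R$, the vector $\operatorname{diag}(R)$ is its diagonal, and $\bar R$ is $R$ with the diagonal replaced by zeros. A Rademacher vector or matrix has independent uniform $\pm1$ entries. Throughout, $\delta\in(0,1]$ and

$$
B=AA^\top,\qquad \tau=\operatorname{tr}B=\|A\|_F^2,\qquad M=\max_i B_{ii},\qquad \Delta=M-\max_{i:\,B_{ii}<M}B_{ii}.
$$

If all rows have the same norm, both algorithms are always exact. We exclude this case, so $0<\Delta\le\tau$. Ties in an $\arg\max$ may be broken arbitrarily, and $e^{-a/0}$ means $0$ for $a>0$.

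## 2 Related Work

The proof of (1) by Tsyganov et al. (2025) adapts the analysis of Hutch++ (Meyer et al. 2021). It has three ingredients.

1. A Rademacher sketch with $O(k+\log(1/\delta))$ columns approximates $B$ within a constant factor of the error of its best rank-$k$ approximation $B_k$. This comes from the theory of projection-cost-preserving sketches (Musco and Musco 2020), which builds on subspace embeddings and approximate matrix multiplication.
2. An eigenvalue computation gives $\|B-B_k\|_F\le\tau/\sqrt k$.
3. Hutchinson's diagonal estimator satisfies a dimension-free $\ell_2$ error bound (Dharangutte and Musco 2023). Its proof uses symmetrization, a comparison of all even moments, and a moment generating function estimate from the proof of the Hanson–Wright inequality.

We know of no other proof of (1). Related analyses of trace and diagonal estimation also pass through a low-rank approximation theorem; see Baston and Nakatsukasa (2022) and Epperly (2025, Remark 13.7). Meyer et al. (2021, Section 5) obtain explicit constants for a variance bound with a Gaussian sketch. Camaño et al. (2026) derive low-rank approximation guarantees from fourth moments of the test vectors, by way of subspace injections.

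Our Lemma 4 replaces the first two ingredients. Its closest antecedent is the analysis of randomly pivoted Cholesky by Chen et al. (2022), a relative of adaptive sampling (Deshpande et al. 2006). There, one step lowers the trace of a positive semidefinite residual $H$ by $\|H\|_F^2/\operatorname{tr}H$ in expectation; see also Steinerberger (2024, Section 1.2). We borrow this way of measuring progress. We show that a Rademacher vector makes comparable progress with constant probability, using the classical second-moment argument of Paley and Zygmund.

Our Lemma 3 replaces the third ingredient. The coordinatewise Hoeffding bound in it is known (Baston and Nakatsukasa 2022), and Tsyganov et al. use it for TwINEst. Keeping the individual variances in a union bound is also a standard device. Here it is enough to remove the dimension.

## 3 Two-to-Infinity Norm Estimation

### 3.1 Hutchinson's Diagonal Estimator

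Since $B_{ii}=\|A_i\|_2^2$, a longest row of $A$ corresponds to a largest diagonal entry of $B$. Both algorithms locate it with the following estimator (Bekas, Kokiopoulou and Saad 2007).

**Definition 1.** For $R\in\mathbb R^{d\times d}$ and independent Rademacher vectors $X^1,\dots,X^k$, put

$$
D^k(R)=\frac1k\sum_{t=1}^k X^t\odot RX^t .
$$

The only concentration result we use is the inequality of Hoeffding (1963). For a Rademacher vector $x$, a fixed vector $w$ and $z>0$, it states that

$$
\mathbb P(w^\top x\ge z)\le \exp\left(-\frac{z^2}{2\|w\|_2^2}\right). \tag{2}
$$

### 3.2 The Basic Method

> **Algorithm 1: TwINEst** (Tsyganov et al. 2025)
>
> 1. Compute $D=D^m(B)$.
> 2. Choose $j\in\arg\max_i D_i$ and return $T^m(A)=\|A^\top e_j\|_2$.

**Theorem 1 (TwINEst Oracle Complexity).** *Let $A\in\mathbb R^{d\times n}$ and $m\in\mathbb N$. If*

$$
m>\frac{8\log(d/\delta)}{\Delta^2}\,\|\bar B\|_{2\to\infty}^2,
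$$

*then $T^m(A)=\|A\|_{2\to\infty}$ with probability at least $1-\delta$.*

**Discussion.** This is Theorem 2 of Tsyganov et al., with $d$ in place of $2d$. The proof in Appendix B.1 is a condensed form of theirs. The factor $2$ disappears because each coordinate needs to be controlled in only one direction.

## 4 Improved Algorithm

TwINEst++ handles the part of $B$ captured by a random sketch exactly, and applies Definition 1 to the remainder.

> **Algorithm 2: TwINEst++** (Tsyganov et al. 2025)
>
> 1. Put $r=\lfloor m/3\rfloor$ and draw a Rademacher matrix $S\in\mathbb R^{d\times r}$.
> 2. Compute an orthonormal basis $Q$ for the range of $BS$.
> 3. Using fresh random vectors, compute $D=\operatorname{diag}(BQQ^\top)+D^r\big(B(I-QQ^\top)\big)$.
> 4. Choose $j\in\arg\max_iD_i$ and return $T^m_{++}(A)=\|A^\top e_j\|_2$.

When $BS$ is rank deficient, a QR routine may return additional columns. Our proof allows this. It requires only that $Q$ is determined by $S$ and has orthonormal columns whose span contains the range of $BS$.

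**Theorem 2 (TwINEst++ Oracle Complexity).** *Let $A\in\mathbb R^{d\times n}$, $m\ge3$ and $r=\lfloor m/3\rfloor$. For every $\varepsilon>0$,*

$$
\mathbb P\Big(T^m_{++}(A)^2\le\|A\|_{2\to\infty}^2-\varepsilon\Big)\le\exp\left(1-\frac{r^2}{192\,\tau^2/\varepsilon^2+12r}\right). \tag{3}
$$

*In particular, $T^m_{++}(A)=\|A\|_{2\to\infty}$ with probability at least $1-\delta$ whenever*

$$
m>100\left(\frac{\sqrt{\log(2/\delta)}}{\Delta}\|A\|_F^2+\log(1/\delta)\right). \tag{4}
$$

**Discussion.** The second assertion is Theorem 4 of Tsyganov et al., with $c=100$. The output never exceeds the true norm, so (3) also bounds the absolute error of its square.

The proof is in Appendix B.2, and its idea is as follows. Orthogonalize the columns of $BS$ one at a time. Each new direction $q$ captures an amount $q^\top Bq$ of the trace, and these amounts sum to at most $\tau$. With probability at least $1/12$, a step captures at least $\|W\|_F^2/(2\tau)$, where $W$ is the current residual. After $N$ such steps, the squared norm of the residual is therefore at most $2\tau^2/N$. Hoeffding's inequality then makes the failure probability exponentially small in $N$, and averaging over $N$ gives (3).

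## 5 Conclusion

Both oracle complexity bounds follow from two elementary lemmas. The earlier proof of (1) shows that the sketch competes with a best low-rank approximation and that the whole diagonal is accurate in $\ell_2$. Selecting a longest row requires neither statement. It suffices to bound the residual in terms of the trace and to control one tail per row, and both can be done directly. We have not optimized the constants.

## References

- Baston, R. A., and Nakatsukasa, Y. 2022. Stochastic diagonal estimation: probabilistic bounds and an improved algorithm. arXiv:2201.10684.
- Bekas, C., Kokiopoulou, E., and Saad, Y. 2007. An estimator for the diagonal of a matrix. *Applied Numerical Mathematics* 57, 1214–1229.
- Camaño, C., Epperly, E. N., Meyer, R. A., and Tropp, J. A. 2026. Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350.
- Chen, Y., Epperly, E. N., Tropp, J. A., and Webber, R. J. 2022. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.
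- Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. 2006. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 225–247.
- Dharangutte, P., and Musco, C. 2023. A tight analysis of Hutchinson's diagonal estimator. *Symposium on Simplicity in Algorithms*. arXiv:2208.03268.
- Epperly, E. N. 2025. *Make the most of what you have: Resource-efficient randomized algorithms for matrix computations*. PhD thesis, Caltech. arXiv:2512.15929.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.
- Meyer, R. A., Musco, C., Musco, C., and Woodruff, D. P. 2021. Hutch++: Optimal stochastic trace estimation. *Symposium on Simplicity in Algorithms*. arXiv:2010.09649.
- Musco, C., and Musco, C. 2020. Projection-cost-preserving sketches: Proof strategies and constructions. arXiv:2004.08434.
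- Steinerberger, S. 2024. Randomly pivoted partial Cholesky: Random how? arXiv:2404.11487.
- Tsyganov, A., Frolov, E., Samsonov, S., and Rakhuba, M. 2025. Matrix-free two-to-infinity and one-to-two norms estimation. arXiv:2508.04444.

## Appendix A. Technical Lemmas

**Lemma 3 (Selection).** *Fix $R\in\mathbb R^{d\times d}$, $k\ge1$ and $\varepsilon>0$. Let $\xi=D^k(R)-\operatorname{diag}(R)$ and $j\in\arg\max_i(B_{ii}+\xi_i)$. Put*

$$
p=\mathbb P(B_{jj}\le M-\varepsilon),\qquad a=k\varepsilon^2/8,\qquad v_i=\|\bar R_i\|_2^2 .
$$

*Then:*

*(a) $p\le\sum_{i=1}^d e^{-a/v_i}$.*

*(b) $p\le e^{1-u}$ for every $u\ge0$ with $u\|R\|_F^2\le a$.*

*Proof.* (a) We have

$$
\xi_i=\frac1k\sum_{t=1}^k\sum_{l\ne i}R_{il}X^t_iX^t_l .
$$

Given $X_i^1,\dots,X_i^k$, this is a Rademacher sum whose squared coefficients add up to $v_i/k$. By (2), each of the events $\xi_i\ge\varepsilon/2$ and $\xi_i\le-\varepsilon/2$ has probability at most $e^{-a/v_i}$.

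Fix $\gamma$ with $B_{\gamma\gamma}=M$. If $B_{jj}\le M-\varepsilon$, then $\xi_j-\xi_\gamma\ge\varepsilon$. Hence either $\xi_\gamma\le-\varepsilon/2$, or $\xi_i\ge\varepsilon/2$ for some $i\ne\gamma$. The union bound gives (a).

(b) The claim is trivial for $u\le1$, so let $u>1$. Whenever $v_i>0$, we have $a/v_i\ge u$. Since $xe^{-x}$ decreases on $[1,\infty)$,

$$
e^{-a/v_i}\le\frac{uv_i}{a}\,e^{-u}.
$$

Summing over $i$ and using $u\sum_iv_i\le a$ gives $p\le e^{-u}$. ∎

**Lemma 4 (Counting Good Steps).** *Let $S$ and $Q$ be as in Algorithm 2. There is an integer $N\ge0$, determined by $S$, such that*

$$
N\,\|B(I-QQ^\top)\|_F^2\le2\tau^2
\qquad\text{and}\qquad
\mathbb E\,e^{-\theta N}\le\exp\left(-\frac{r\theta}{12(1+\theta)}\right)\quad\text{for all }\theta\ge0 .
$$

*Proof.* Let $s_1,\dots,s_r$ be the columns of $S$. Let $P_t$ be the orthogonal projector onto the span of $Bs_1,\dots,Bs_t$, with $P_0=0$. The Gram–Schmidt residuals and directions are

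$$
W_t=(I-P_{t-1})B,\qquad q_t=\frac{W_ts_t}{\|W_ts_t\|_2},
$$

where $q_t=0$ if $W_ts_t=0$. Call step $t$ *good* if

$$
\|A^\top q_t\|_2^2\ge\frac{\|W_t\|_F^2}{2\tau},
$$

and let $N$ be the number of good steps.

*The good steps bound the residual.* The nonzero $q_t$ are orthonormal, so $\sum_t\|A^\top q_t\|_2^2\le\|A\|_F^2=\tau$. The range of $Q$ contains that of $P_{t-1}$, and $B$ is symmetric, so $\|W_t\|_F\ge\|B(I-QQ^\top)\|_F$. Summing over the good steps proves the first claim.

*Each step is good with conditional probability at least $1/12$.* Condition on $s_1,\dots,s_{t-1}$, which fixes $W_t$, and drop the index $t$. If $W=0$, the step is good. Otherwise put

$$
Y=\frac{\|Ws\|_2^2}{\|W\|_F^2},\qquad Z=\frac{\|A^\top s\|_2^2}{\tau},\qquad\text{so that}\quad \mathbb EY=\mathbb EZ=1 .
$$

Since $q$ is orthogonal to the range of $P_{t-1}$,

$$
\|Ws\|_2=q^\top Ws=q^\top AA^\top s\le\|A^\top q\|_2\,\|A^\top s\|_2 .
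$$

Squaring gives $Y\|W\|_F^2\le \tau Z\,\|A^\top q\|_2^2$. If $Y>Z/2$, this forces $Z>0$, and dividing by $\tau Z$ shows that the step is good.

To bound the probability of this event, let $H=W^\top W/\|W\|_F^2$. It is a Gram matrix of trace one, so $H_{il}^2\le H_{ii}H_{ll}$. Writing $s(i)$ for the entries of $s$, we have $Y=1+2\sum_{i<l}H_{il}\,s(i)s(l)$. The products $s(i)s(l)$ are centered and uncorrelated, so

$$
\mathbb EY^2=1+2\sum_{i\ne l}H_{il}^2\le1+2(\operatorname{tr}H)^2=3 .
$$

By Cauchy–Schwarz,

$$
\tfrac12=\mathbb E\,(Y-Z/2)\le\mathbb E\big[Y\mathbf 1_{\{Y>Z/2\}}\big]\le\sqrt{3\,\mathbb P(Y>Z/2)} .
$$

Thus $\mathbb P(Y>Z/2)\ge1/12$, as required.

Finally, $1-e^{-\theta}\ge\theta/(1+\theta)$, so

$$
\mathbb E\big[e^{-\theta\mathbf 1\{t\text{ is good}\}}\,\big|\,s_1,\dots,s_{t-1}\big]\le1-\frac{1-e^{-\theta}}{12}\le\exp\left(-\frac{\theta}{12(1+\theta)}\right).
$$

Whether step $t$ is good depends only on $s_1,\dots,s_t$. Applying this bound successively for $t=r,\dots,1$ proves the second claim. ∎

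## Appendix B. Oracle Complexity Proofs

Both algorithms return $\sqrt{B_{jj}}$ for the selected index $j$. By the definition of $\Delta$, the answer is wrong exactly when $B_{jj}\le M-\Delta$.

### B.1 Proof of Theorem 1

Apply Lemma 3(a) with $R=B$, $k=m$ and $\varepsilon=\Delta$. The failure probability is at most

$$
d\exp\left(-\frac{m\Delta^2}{8\|\bar B\|_{2\to\infty}^2}\right)\le\delta. \qquad ∎
$$

### B.2 Proof of Theorem 2

Let $R=B(I-QQ^\top)$, so that Algorithm 2 computes $D=\operatorname{diag}(B)+D^r(R)-\operatorname{diag}(R)$. Take $N$ from Lemma 4 and put $\theta=r\varepsilon^2/(16\tau^2)$. Then

$$
\theta N\|R\|_F^2\le r\varepsilon^2/8 .
$$

Conditionally on $S$, Lemma 3(b) therefore applies with $k=r$ and $u=\theta N$. Averaging over $S$ gives

$$
\mathbb P(B_{jj}\le M-\varepsilon)\le\mathbb E\,e^{1-\theta N}\le\exp\left(1-\frac{r\theta}{12(1+\theta)}\right)=\exp\left(1-\frac{r^2}{192\,\tau^2/\varepsilon^2+12r}\right),
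$$

which is (3).

It remains to check the constant in (4). Put $\kappa=\tau/\Delta\ge1$ and $L=1+\log(1/\delta)\ge1$. Since $\log(2/\delta)\ge L\log2\ge0.64L$, condition (4) implies

$$
m>80\kappa\sqrt L+36(L-1)\ge42\kappa\sqrt L+36L+2 .
$$

Hence $r\ge(m-2)/3\ge14\kappa\sqrt L+12L$, and so

$$
r^2\ge14\kappa\sqrt L\,r+12Lr\ge L\,(196\kappa^2+12r).
$$

By (3) with $\varepsilon=\Delta$, the failure probability is at most $e^{1-L}=\delta$. ∎
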